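# TWO REDUCTIONS FROM LATTICE PROBLEMS TO JOINT REPLENISHMENT WITH RANDOM DATA AND A SMALL JOINT SET-UP COST

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the effort needed to find an optimal ordering policy for $n$ jointly replenished items, when the item set-up costs are uniformly random in bounded intervals and the joint set-up cost is $2^{-\ell}$. Enumeration takes polynomial time if $\ell=O(\log n)$. We give two reductions for larger $\ell$. Let $\ell=\lceil n^a\rceil$ for any fixed $a>0$. A polynomial-time method which solves an inverse-polynomial fraction of the random instances would approximate the shortest independent vectors problem within a polynomial factor on every lattice, in quantum polynomial time. For $a>1$ the reduction is classical, and an approximate version of the inventory problem is equivalent to the worst-case lattice problem. If that lattice problem and learning with errors are exponentially hard, polynomial time fails as soon as $\ell$ grows faster than $\log n\log\log n$.

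## 1. Introduction

In this paper we examine whether randomly generated instances of the joint replenishment problem can be solved to optimality much faster than by enumeration. In this problem a joint set-up occurs every $t$ time units, and item $i$ is replenished at every $k_i$-th set-up. One chooses the real number $t$ and the positive integers $k_i$ to minimize the sum of set-up and holding costs.

Goyal [10] solved the problem by enumerating the candidates between two bounds $t_L$ and $t_U$ on $t$. Tanaka, Thach and Suzuki [20] obtained any prescribed accuracy by successive underestimation; see also Wildeman, Frenk and Dekker [23]. On the random data of [20], the time for enumeration grew roughly in proportion to $R=t_U/t_L$, while the time for underestimation at a fixed tolerance levelled off. It is natural to hope that, on random data, the dependence on $R$ can be removed for the optimum itself. For the knapsack problem, randomness does turn pseudopolynomial solvability into polynomial solvability; see Beier and Vöcking [5].

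The hardness theorems of Schulz and Telha [19], Cohen-Hillel and Yedidsion [7], and Tuisov and Yedidsion [21] do not decide this question. They use specially constructed instances, and they either require integer periods or waive the joint cost of empty orders. We know of no earlier average-case hardness theorem for joint replenishment.

Our purpose is to show that, under the usual assumptions of lattice cryptography, the hope is unfounded. Let the item data be of order one, with uniformly random set-up costs, and let the joint set-up cost be $2^{-\ell}$. Then $R=O(n2^\ell)$. Write SIVP for the shortest independent vectors problem. We prove the following.

(a) Let $\ell=\lceil n^a\rceil$ with $a>0$. A polynomial-time method which finds an optimal policy with inverse-polynomial probability yields a polynomial-time algorithm approximating SIVP within a polynomial factor on every lattice. That algorithm is quantum if $a\le1$ and classical if $a>1$.

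(b) Let $a>1$, and measure a policy by its excess over the sum of the separate economic order costs. Approximating the least excess within a polynomial factor on random data is equivalent to approximating SIVP within a polynomial factor in the worst case.

(c) Assume that SIVP and learning with errors (LWE) are exponentially hard, as stated in Section 5. Let $\ell$ be polynomially bounded, with $\ell/(\log n\log\log n)\to\infty$. Then finding an optimal policy with inverse-polynomial probability takes time $2^{\Omega(\min\{n,\ \ell/\log\ell\})}$.

These statements apply to heuristics as well as to methods with a guarantee. They remain true when a fixed instance is only perturbed, say by one percent in each item set-up cost.

The first reduction follows the scheme of Ajtai [2] and Micciancio and Regev [15], which Gama et al. [8] extended to further families of random lattices. Its link with simultaneous Diophantine approximation has worst-case precedents in [12], [13] and [16]. The new step is Routine R1, which turns an arbitrary $d$-dimensional lattice into a random instance with only $d+1$ items.

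The second reduction uses the digit packing of Brakerski et al. [6] and periodic distributions like those of Regev [17]. It plants a good policy just strongly enough to compete with the natural optimum, an idea related to [1] and [11]. The closest results in spirit are those of Vafa and Vaikuntanathan [22] on random number partitioning and perceptrons.

Section 2 formulates the problem. Sections 3 and 4 develop the reductions for large and for small $\ell$, respectively. Section 5 derives (a)–(c), and Section 6 concludes. The published lattice results which we use are stated in the Appendix.

## 2. Problem formulation and its relation to simultaneous approximation

**Notations:**

$n$ : number of items,
$S=2^{-\ell}$ : joint set-up cost,
$x=1/t$ : frequency of joint set-ups (continuous variable),

and for the $i$-th item

$S_i$ : set-up cost,
$H_i$ : half the product of the demand rate and the unit holding cost,
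$\tau_i=\sqrt{S_i/H_i}$ : economic order interval of the item alone,
$k_i$ : multiplier (positive integer variable).

**Assumptions:** A constant $K\ge2$ is fixed.

(1) Rational numbers $H_i\in[1/K,K]$ and intervals $I_i\subset[1/K,K]$ of length at least $1/K$ are supplied by any polynomial-time procedure, deterministic or random.

(2) Given these, the $S_i$ are independent, and $S_i$ is uniform on $I_i$.

Independent uniform demands, holding costs and set-up costs on fixed positive ranges are thus covered. Throughout, $n$ is sufficiently large. The letter $c$ and the $O$-notation denote constants depending only on $K$, and in Section 4 on one further constant. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|y\|$ for the distance from a real number $y$ to the nearest integer.

The problem of [10], [20] is

$$\text{(2.1)}\qquad \text{minimize}\quad C(t,k)=S/t+\sum_{i=1}^n\{S_i/(k_it)+H_ik_it\}.$$

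Subtracting the constant $\sum_i2H_i\tau_i$ leaves the *excess*

$$\text{(2.2)}\qquad E(x,k)=Sx+\sum_{i=1}^n H_i\frac{(k_i-x\tau_i)^2}{k_ix}.$$

Put $E(x)=\min_kE(x,k)$ and $E^*=\min_xE(x)$.

**Definition 2.1** For $\gamma\ge1$, a policy is *$\gamma$-good* if $E(x,k)\le\gamma E^*+S$. A *$(\gamma,p)$-solver* is an algorithm which returns a $\gamma$-good policy with probability at least $p$, over the data and its own random choices. It receives the $S_i$ to $P\ge2\ell$ binary places, where $P$ is polynomial in $n$ and $\ell$.

Truncation changes every cost by a factor $1+O(2^{-P})$, and the optimal cost is $O(n)$. Hence, when $2^\ell\ge cn$, an optimal policy for the truncated data is 1-good.

Our reductions use continuous random variables. Since the solver sees only $P$ places, they can be simulated with polynomially many bits and exponentially small statistical error.

**Proposition 2.1** Suppose that all $\tau_i$ lie in $[1/(2K),2K]$.

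(i) If $E=E(x,k)\le1$, then $x\le E/S$, $k_i\le cx$ and $|k_i-x\tau_i|\le cx\sqrt E$.

(ii) For $x\ge4K$,

$$E(x)=Sx+x^{-2}\Big\{\sum_i(H_i/\tau_i)\|x\tau_i\|^2+O(n/x)\Big\}.$$

Proof: Put $T_i=k_i/x$. The $i$-th term of (2.2) is $H_i(T_i-\tau_i)^2/T_i\ge H_i(T_i-2\tau_i)$. This gives first $T_i\le c$ and then (i). The term is convex in $k_i$, so its integer minimizer is a neighbour of $x\tau_i$. Both neighbours equal $x\tau_i(1+O(1/x))$, which gives (ii). □

Both reductions hide their input in the low-order digits of the data.

**Proposition 2.2** Let $M\ge2K^2$ be an integer. Replace each $\tau_i$ by $(m_i+\alpha_i)/M$, where $m_i=\lfloor M\tau_i\rfloor$ and the $\alpha_i$ are fresh independent uniform variables on $[0,1)$. Reset $S_i=H_i\tau_i^2$. The law of the data changes by $O(n/M)$ in total variation. The same holds if $\tau_n$ is kept and the replacement is made in the ratios $\tau_i/\tau_n$, $i<n$.

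Proof: The density of $\tau_i$ is $2H_i\tau/|I_i|$ on an interval, so it has variation $O(1)$. The same is true of $\tau_i/\tau_n$ given $\tau_n$. The replacement averages the density over cells of length $1/M$, and so changes it by $O(1/M)$ in $L^1$. Sum over $i$. □

The modified data satisfy the hypothesis of Proposition 2.1.

We next define the two lattice problems. For a lattice $L$ of full rank in $\mathbb R^d$, let $L^*$ be its dual. Let $\lambda_j(L)$ be the least radius of a ball about the origin containing $j$ linearly independent lattice vectors. *SIVP with factor $g$* asks, given a rational basis of $L$, for $d$ linearly independent vectors of $L$ of length at most $g\lambda_d(L)$.

Let $\chi$ be the law of a normal variable of mean 0 and variance $d$, rounded to the nearest integer. In *LWE$(d,q)$* one receives independent samples $(\mathbf a,b)$, with $\mathbf a$ uniform on $\{0,\dots,q-1\}^d$. There are two cases:

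- In the *uniform case*, $b$ is uniform modulo $q$ and independent of $\mathbf a$.
- In the *linear case*, $b\equiv\mathbf a\cdot\xi+e\pmod q$. Here $\xi\sim\chi^d$ is drawn once, and $e\sim\chi$ is drawn for each sample.

The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

## 3. Reduction by a random sublattice

Put $d=n-1$ and

$$\text{(3.1)}\qquad \delta=S^{1/(3d+2)},\qquad X=\delta^{-d},\qquad \sigma=\delta/X,\qquad E_0=SX=\delta^2/X^2 .$$

We assume $\delta\le1/(5n)$, which will follow from the hypotheses of the theorems. Write

$$\text{(3.2)}\qquad \tau_i/\tau_n=(m_i+\alpha_i)/M\quad(i\le d),\qquad m\in\mathbb Z^d,\ \alpha\in[0,1)^d .$$

With $\alpha$ we associate a lattice of determinant $\sigma$ in $\mathbb R^n$, and its dual:

$$\Lambda_\alpha=\{(j\sigma,\ j\alpha-y)\},\qquad \Lambda_\alpha^*=\{((j-y\cdot\alpha)/\sigma,\ y)\},\qquad j\in\mathbb Z,\ y\in\mathbb Z^d .$$

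Call $\alpha$ *regular* if $\lambda_1(\Lambda_\alpha)\ge\delta/10$ and $\lambda_1(\Lambda^*_\alpha)\ge1/(10\delta)$.

**Proposition 3.1** A uniform $\alpha$ is regular with probability at least $1-2^{-d}$.

Proof: A vector violating the first condition has, up to sign, $1\le j\le X/10$ and $\|j\alpha_i\|<\delta/10$ for all $i$. Such a vector exists with probability at most $(X/10)(\delta/5)^d=5^{-d}/10$.

A vector violating the second has $y\ne0$, $|y_i|\le1/(10\delta)$ and $\|y\cdot\alpha\|<\delta^d/10$. There are at most $(2/(5\delta))^d$ choices of $y$, each with probability $\delta^d/5$. Add the two bounds. □

Good policies correspond to short vectors of $\Lambda_\alpha$, in both directions.

**Proposition 3.2** (i) Let $1\le r\le1/\delta$. A point of $\Lambda_\alpha$ within distance $r\delta$ of $(2r\delta,0)$ yields a policy of excess at most $cMrE_0$.

(ii) For a policy $(x,k)$ put

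$$\text{(3.3)}\qquad j=k_n,\qquad y_i=Mk_i-jm_i,\qquad z=(j\sigma,\ j\alpha-y).$$

If its excess is $GE_0\le1$, then $0<|z|\le cM\sqrt n\,(G+G^{3/2})\delta$.

Proof: (i) The point has $rX\le j\le3rX$ and $|j\alpha-y|\le r\delta\le1$. Take $k_n=Mj$, $x=k_n/\tau_n$ and $k_i=jm_i+y_i$. Then $x\tau_i-k_i=j\alpha_i-y_i$. Since $x$ is large, the $k_i$ are positive and of order $x$. By (2.2) the excess is at most $Sx+cr^2\delta^2/x^2\le cMrE_0$.

(ii) By Proposition 2.1(i), $1\le j\le cGX$ and $|k_i-x\tau_i|\le cG^{3/2}\delta$. It remains to note that

$$j\alpha_i-y_i=M\{(\tau_i/\tau_n)(k_n-x\tau_n)+(x\tau_i-k_i)\}.\qquad\square$$

Now let $L\subset\mathbb R^d$ be an arbitrary lattice. We want to generate a random $\alpha$ together with a linear map of small norm which sends $\Lambda_\alpha$ into $L$. Write $\rho_s(v)=\exp(-\pi|v|^2/s^2)$ and $\rho_s(L)=\sum_{v\in L}\rho_s(v)$. Let $\mathcal D_{L,s}$ be the law on $L$ proportional to $\rho_s$.

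**Routine R1:** Draw the $d$ columns of a matrix $V$ independently from $\mathcal D_{L,s}$, and fail if $V$ is singular. Draw a uniform coset of $V\mathbb Z^d$ in $L$, and a vector $\zeta\in\mathbb R^d$ with density $s^{-d}\rho_s$. Let $v_0$ be the unique member of the coset for which

$$\alpha:=V^{-1}(v_0-\sigma\zeta)\in[0,1)^d .$$

Return $\alpha$, $v_0$ and the $d\times n$ matrix $Y=(\zeta\ \ V)$. □

A uniform coset is obtained by choosing the coefficients in a basis of $L$ uniformly modulo the index of $V\mathbb Z^d$. By construction,

$$\text{(3.4)}\qquad Y(j\sigma,\ j\alpha-y)=jv_0-Vy\in L .$$

Thus $Y$ belongs to $\mathcal H_\alpha=\{Y:\ Y\Lambda_\alpha\subset L\}$. This is a lattice of dimension $dn$ and determinant $(\det L)^n\sigma^{-d}$.

We compare R1 with the *ideal experiment*, in which $\alpha$ is uniform and then $Y\sim\mathcal D_{\mathcal H_\alpha,s}$. There too, $V$ denotes the last $d$ columns of $Y$.

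**Proposition 3.3** Let $s\ge\sqrt d\,\lambda_d(L)$. Consider any event concerning $(\alpha,Y)$ on which $V$ is nonsingular. Its probability under R1 is at least half its probability in the ideal experiment.

Proof: Fix a nonsingular $V$. The map from (coset, $\zeta$) to $(v_0,\alpha)\in L\times[0,1)^d$ is a bijection, with $d\zeta=|\det V|\,\sigma^{-d}d\alpha$. Each coset has probability $\det L/|\det V|$, so the factors $|\det V|$ cancel. For fixed $\alpha$, the pairs $(v_0,V)$ run through the members of $\mathcal H_\alpha$ with nonsingular $V$. On these members the density of $(\alpha,Y)$ under R1 is therefore

$$\frac{\det L}{(s\sigma)^d\rho_s(L)^d}\,\rho_s(Y).$$

The ideal density is $\rho_s(Y)/\rho_s(\mathcal H_\alpha)$. By (L2) of the Appendix,

$$\rho_s(\mathcal H_\alpha)\ge s^{dn}\sigma^d(\det L)^{-n},\qquad \rho_s(L)\le(1+2^{-d})\,s^d/\det L .$$

Since $n=d+1$, the ratio of the two densities is at least $(1+2^{-d})^{-d}\ge1/2$. □

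The solver sees $\alpha$ but not $Y$. The next proposition shows that it therefore cannot steer the vector (3.4) into a given subspace.

**Proposition 3.4** Let $\alpha$ be regular, and suppose that $h:=s\delta/(10n\lambda_d(L))\ge2$. Fix a nonzero $z\in\mathbb R^n$ and a proper subspace $U$ of $\mathbb R^d$. For $Y\sim\mathcal D_{\mathcal H_\alpha,s}$,

$$\Pr(V\text{ is singular or }Yz\in U)\le2n/h .$$

Proof: By (L1), $\Lambda_\alpha^*$ contains $n$ independent vectors $f$ of length at most $10n/\delta$. Also $L$ contains $d$ independent vectors $v$ of length at most $\lambda_d(L)$. Each matrix $\Delta=vf^{\mathsf T}$ lies in $\mathcal H_\alpha$ and has norm at most $s/h$.

Conditioned on a line $Y+\mathbb Z\Delta$, the law of $Y$ is a shifted Gaussian on $\mathbb Z$ with parameter at least $h$. The sum of a unimodal function over $\mathbb Z$ is at least its integral minus its maximum. Hence each point of the line has conditional probability at most $1/(h-1)\le2/h$.

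Let $Q$ be a polynomial which is affine along each of $b$ such directions $\Delta_1,\dots,\Delta_b$, and suppose that $\partial_{\Delta_1}\cdots\partial_{\Delta_b}Q$ is a nonzero constant. The derivative $\partial_{\Delta_1}Q$ is constant on lines in the direction $\Delta_1$. Where it is nonzero, $Q$ has at most one root on the line. So

$$\Pr(Q=0)\le2/h+\Pr(\partial_{\Delta_1}Q=0),$$

and by induction $\Pr(Q=0)\le2b/h$.

First take $Q=\det V$, which is affine along rank-one directions. Use all $d$ vectors $v$, paired with $d$ vectors $f$ whose last $d$ coordinates are independent. The mixed derivative is then a product of two nonzero determinants.

Next take $Q=\nu\cdot Yz$, where $\nu\neq0$ is orthogonal to $U$. Use one pair with $\nu\cdot v\ne0$ and $f\cdot z\ne0$. The two bounds add up to $2(d+1)/h$. □

Given a $(\gamma,p)$-solver, put $w=n\gamma/p$. Take $M=\lceil cn/p\rceil$, so that the error in Proposition 2.2 is at most $p/4$.

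**Algorithm 3.1**

*Initialization:* Take an LLL-reduced basis of $L$ as the current set of $d$ independent vectors.

*Iteration:* Let $B$ be the largest length in the current set, and put $s=B/(2nw^5\delta)$. Start with an empty new set, and repeat steps a–c $\lceil32d/p\rceil$ times.

a. Run R1, and skip this trial if it fails.

b. Draw random data, insert $\alpha$ as in (3.2), and call the solver.

c. Compute $j$ and $y$ by (3.3). Add $jv_0-Vy$ to the new set if its length is at most $B/2$ and it is not in the span of that set.

If the new set has $d$ members, make it the current set and iterate. Otherwise return the current set. □

**Theorem 3.1** Let $p\ge2^{-n/2}$ and $\ell\ge21n\log_2(n\gamma/p)$. Given a $(\gamma,p)$-solver, Algorithm 3.1 solves SIVP with factor $(n\gamma/p)^9$ on every lattice of dimension $n-1$, with probability $1-2^{-\Omega(n)}$. It calls the solver $O(n^2/p)$ times. Its other work is polynomial in $\ell$, $1/p$ and the input size.

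Proof: The hypothesis gives $\delta\le w^{-7}$. Hence $s\ge\sqrt d\,B\ge\sqrt d\,\lambda_d(L)$. So R1 runs in polynomial time by (L4), and Proposition 3.3 applies.

Suppose that $B>w^9\lambda_d(L)$. Then

$$h=\frac{B}{20n^2w^5\lambda_d(L)}\ge\frac{8n}{p}.$$

Let $U$ be the span of the new set, assumed proper, and consider one trial in the ideal experiment. By Propositions 2.2 and 3.1, with probability at least $3p/4-2^{-d}$ the vector $\alpha$ is regular and the returned policy is $\gamma$-good.

For regular $\alpha$, (L1) shows that every point of $\mathbb R^n$ is within $5n\delta$ of $\Lambda_\alpha$. Proposition 3.2(i) then gives $E^*\le cMnE_0$. So the returned policy has excess at most $c\gamma MnE_0\le1$, and Proposition 3.2(ii) gives

$$0<|z|\le c\gamma^{3/2}M^{5/2}n^2\delta\le w^5\delta .$$

Given $\alpha$, the vector $z$ is independent of $Y$. By Proposition 3.4 and (L3), except with probability $p/4+2^{-dn}$, the matrix $V$ is nonsingular, $Yz\notin U$, and $|Y|\le sn$. In that case $|Yz|\le snw^5\delta=B/2$, and by (3.4) the trial enlarges the new set.

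A trial thus succeeds with probability at least $p/4$ in the ideal experiment. By Proposition 3.3 it succeeds with probability at least $p/8$ in the algorithm, whatever happened in earlier trials. By Chernoff's bound, the iteration collects $d$ vectors except with probability $e^{-d}$.

Initially $B\le2^d\lambda_d(L)$ by (L5). Each completed iteration halves $B$, so there are at most $d+1$ iterations. Except with probability $(d+1)e^{-d}$, the algorithm stops only when $B\le w^9\lambda_d(L)$. □

There is also a converse.

**Theorem 3.2** Let $g\ge1$ and $\ell\ge21n\log_2(ng)$. One call to an algorithm for SIVP with factor $g$ in dimension $n$, together with polynomial work, gives a $(gn^7,\,1-O(1/n))$-solver.

Proof: Take $M=n^2$ and read $\alpha$ from the data by (3.2). It is regular with probability $1-O(1/n)$, and then $\lambda_n(\Lambda_\alpha)\le10n\delta$ by (L1).

Since $\sigma\ge2^{-\ell/2}$ and $P\ge2\ell$, the truncated data give a rational lattice which differs from $\Lambda_\alpha$ by a linear map within $o(1)$ of the identity. The SIVP algorithm therefore supplies $n$ independent vectors of $\Lambda_\alpha$ of length at most $20gn\delta$.

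Put $r=20gn^2$. Express $(2r\delta,0)$ in terms of these vectors and round the coefficients. The resulting lattice point is within $r\delta$ of $(2r\delta,0)$. By Proposition 3.2(i) it yields a policy of excess at most $cMrE_0$. Computing $x$ from the truncated data adds less than $S$.

On the other hand, Proposition 3.2(ii) and $\lambda_1(\Lambda_\alpha)\ge\delta/10$ imply $E^*\ge E_0/(cM\sqrt n)$. The ratio of the two bounds is at most $cM^2r\sqrt n\le gn^7$. □

## 4. Reduction by a planted policy

When $\ell$ is small compared with $n$, even the optimal $x$ leaves most of the numbers $x\tau_i$ far from integers. It then gives no short lattice vector, and another argument is needed. We will bias the data in favour of a hidden frequency $x$. The solver promises nothing on biased data, so the bias must be matched to the quality of the natural optimum.

Fix a constant $A\ge1$ and a $(1,p)$-solver. Put

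$$u=n\ell/p,\qquad \kappa=2A+2,\qquad \bar\beta=\ell^\kappa/\sqrt n ,$$

and let $M$ be the least power of two with $M\ge u^{\kappa+1}$. In this section we assume

$$\text{(4.1)}\qquad c_1\log_2u\le\ell\le An\log_2n ,$$

where the constant $c_1$ is so large that $M^{400}\le2^\ell$.

In the *null experiment*, $\tau_i=(m_i+\alpha_i)/M$ for all $i\le n$, as in Proposition 2.2, and the solver returns a frequency $\hat x$. Given the $H_i$ and $m_i$, put $\omega_i=H_iM/m_i$. These weights lie between two positive constants. For $\phi$ uniform on $(\mathbb R/\mathbb Z)^n$, define

$$W(\phi)=\sum_i\omega_i\|\phi_i\|^2,\qquad \Pi(\theta)=\Pr(W(\phi)\le\theta),\qquad Z(\beta)=\mathbb E\,e^{-\beta W(\phi)} .$$

We have $0\le W\le cn$. Moving each coordinate by at most $\varepsilon$ changes $W$ by at most $cn\varepsilon$. By Proposition 2.1(ii),

$$\text{(4.2)}\qquad E(x)=Sx+x^{-2}\{W(x\tau)+O(n/M)\}\qquad(x\ge M).$$

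In this section $X$ denotes a *scale*, that is, a power of two in $[2^{\ell/8-1},2^{\ell/2}]$. There are at most $\ell$ scales. For each of them define $\theta_X$ by

$$\text{(4.3)}\qquad \Pi(\theta_X)=M^4/X .$$

**Proposition 4.1** In the null experiment the following holds with probability at least $p/2$. There is a scale $X$ with $\hat x\in[X,2X)$, and

$$\text{(4.4)}\qquad W(x\tau)\le\theta_X+cn^3/M\qquad\text{whenever }|x-\hat x|\le1/M .$$

Proof: Taking $x=2^{\ell/3}$ in (4.2) shows that a 1-good policy has excess $O(n2^{-2\ell/3})$. By Proposition 2.1(i), its frequency satisfies

$$\text{(4.5)}\qquad S\hat x^3=O(n^3),\qquad \hat x\le2^{\ell/2}.$$

Suppose that also $\hat x<2^{\ell/8}$. By the same proposition, $\tau_1/\tau_2$ is then within $O(\sqrt n\,2^{-\ell/3})$ of one of $O(2^{\ell/4})$ fractions $k_1/k_2$. The ratio has a bounded density, so this happens with probability $O(\sqrt n\,2^{-\ell/12})\le1/M$.

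Next fix $m$ and a scale $X$, and put $J=X/M^2$. Divide $[X,2X)$ into $M$ windows of the form $[Mj_0,M(j_0+J))$, where $j_0\ge X/M$ is an integer. We claim that, except with probability $1/M^2$, a given window contains a point $x'$ with

$$\text{(4.6)}\qquad W(x'\tau)\le\theta_X+cn/M .$$

Write $j_0\alpha=y+\phi$ with $y\in\mathbb Z^n$ and $\phi\in[0,1)^n$. Put $\alpha'=(y+\phi')/j_0$, where $\phi'$ is a fresh uniform vector. Then $\phi$ and $\alpha'$ are independent and uniform. Hence the points $\phi+j\alpha'$, $0\le j<J$, are uniform and pairwise independent modulo 1. By Chebyshev's inequality, one of them has $W\le\theta_X$, except with probability $1/(J\Pi(\theta_X))=1/M^2$.

For this $j$ take $x'=M(j_0+j)$. Then $x'\tau\equiv\phi+j\alpha$ modulo 1. This differs from $\phi+j\alpha'$ by at most $J/j_0\le1/M$ in each coordinate, which proves the claim.

Except with probability $\ell/M$, then, every window at every scale contains such a point. Take the point $x'$ in the window of $\hat x$. If the returned policy is 1-good, then $E(\hat x)\le E(x')+S$. Multiply by $\hat x^2$ and use (4.2), (4.5), (4.6) and $|x'-\hat x|\le X/M$. This gives

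$$W(\hat x\tau)\le\theta_X+O(n/M)+2S\hat x^3/M\le\theta_X+O(n^3/M),$$

and (4.4) follows. The total probability is at least $p-O((n+\ell)/M)\ge p/2$. □

We next choose the strength of the bias.

**Proposition 4.2** For each $m$ and each scale $X$, there is $\beta^*\in[0,\bar\beta]$ such that

$$e^{-\beta^*\theta_X}/Z(\beta^*)\ge X/M^5 .$$

Proof: Write $\theta=\theta_X$. The function $W$ is convex on $[-\frac12,\frac12]^n$, so $\ln\Pi$ is concave by the Brunn–Minkowski inequality. Let $\beta$ be its right derivative at $\theta$. It is positive because $\Pi(\theta)<1$.

Shrinking towards the origin gives $\Pi(r\theta)\le r^{n/2}\Pi(\theta)$ for $r\ge1$. Hence $\beta\le n/(2\theta)$. Also $2^{-\ell}\le\Pi(\theta)\le(c\sqrt\theta)^n$. By (4.1) we have $2^{\ell/n}\le\ell^A$, as one sees by treating $\ell\le n$ and $\ell>n$ separately. Consequently

$$\text{(4.7)}\qquad \beta\le cn\ell^{2A}.$$

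By the choice of $\beta$, the function $e^{-\beta v}\Pi(v)$ is largest at $v=\theta$. With $\bar W=\max W$, we get

$$\text{(4.8)}\qquad Z(\beta)=\int_0^{\bar W}\beta e^{-\beta v}\Pi(v)\,dv+e^{-\beta\bar W}\le(1+\beta\bar W)e^{-\beta\theta}\Pi(\theta)\le Me^{-\beta\theta}\Pi(\theta).$$

By (4.3), this is the required inequality with $\beta^*=\beta$.

It remains to show that $\beta\le\bar\beta$. Markov's inequality gives $\Pi(\theta)\le e^{\beta\theta/2}Z(\beta/2)$. Together with (4.8),

$$\prod_i\Psi(\beta\omega_i)=\frac{Z(\beta)}{Z(\beta/2)^2}\le\frac M{\Pi(\theta)}\le2^\ell,\qquad\text{where}\quad \Psi(v)=\frac{\int_{-1/2}^{1/2}e^{-v\phi^2}d\phi}{\big(\int_{-1/2}^{1/2}e^{-v\phi^2/2}d\phi\big)^2}.$$

The function $\Psi$ is continuous and exceeds 1 for $v>0$. It equals $1+v^2/720+O(v^3)$ near 0, and it tends to infinity with $v$. So $\min\{v^2,1\}\le c\ln\Psi(v)$, and therefore $n\min\{\beta^2,1\}\le c\ell$.

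If $\beta\le1$, this says $n\beta^2\le c\ell$. Otherwise $n\le c\ell$, and (4.7) gives $n\beta^2\le c\ell^{4A+3}$. In both cases $\beta\le\bar\beta$. □

Now take LWE parameters satisfying

$$\text{(4.9)}\qquad q\ge\ell^{2A+6},\qquad q^d\le2^{\ell/50},\qquad d^2\ge\ell .$$

From a sample $(\mathbf a,b)$ and a fresh uniform $\zeta\in[0,1)$, form the number

$$\text{(4.10)}\qquad \tilde\alpha=\sum_{j=1}^da_jq^{-j}+\zeta q^{-d}.$$

It is uniform on $[0,1)$.

**Proposition 4.3** In the linear case, suppose that $|e|$ and all $|\xi_j|$ are at most $d^2$. Put $\nu=\sum_j\xi_jq^{j-1}$. Then

$$|M\nu|\le2^{\ell/25},\qquad \|\nu\tilde\alpha-b/q\|\le\eta:=2\ell^{-\kappa-1}.$$

Proof: The first bound follows from $|\nu|\le d^3q^d$ and $Md^3\le2^{\ell/50}$. Modulo 1, the number $q^{j-1}\tilde\alpha$ is within $1/q$ of $a_j/q$. Hence the second quantity is at most $(d^3+d^2)/q\le\eta$. □

**Algorithm 4.1**

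*Initialization:* Draw random data, and keep only the $H_i$ and the $m_i$. Choose uniformly a scale $X$, a number $\beta\in[0,\bar\beta]$, and a number $x_0\in[X/2,3X]$.

*Iteration $i$ $(i=1,\dots,n)$:* Take a new LWE sample, form $\tilde\alpha$ by (4.10), and compute

$$\psi=x_0(m_i+\tilde\alpha)/M+b/q .$$

With probability $\exp(-\beta\omega_i\|\psi\|^2)$ set $\alpha_i\leftarrow\tilde\alpha$. Otherwise try again. After $\ell^{\kappa+2}$ unsuccessful tries, stop and reject.

*Test:* Call the solver on the data with $\tau_i=(m_i+\alpha_i)/M$. Accept if $|\hat x-x_0|\le2^{\ell/25}+1$. □

**Theorem 4.1** Suppose that (4.1) and (4.9) hold. Given a $(1,p)$-solver, Algorithm 4.1 has advantage at least $(n\ell/p)^{-c}$ for LWE$(d,q)$. It calls the solver once, and its other work is polynomial in $n\ell/p$.

Proof: We analyse the algorithm without the limit on tries, and restore the limit at the end.

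In the uniform case, $\psi$ modulo 1 is uniform on a shifted grid of spacing $1/q$. So the chance of keeping $\tilde\alpha$ is within a factor $1+O(\beta/q)$ of a number which depends on neither $\tilde\alpha$ nor $x_0$. The density of each $\alpha_i$ is thus $1+O(\beta/q)$.

We use the following comparison twice. Suppose that two product densities $f=\prod f_i$ and $f'=\prod f'_i$ satisfy $f_i/f_i'=1+O(\beta\eta)$. Then

$$\int f^2/f'=(1+O(\beta^2\eta^2))^n\le2,$$

because $n\beta^2\eta^2\le4/\ell^2$. By the Cauchy–Schwarz inequality, every event satisfies

$$\text{(4.11)}\qquad {\Pr}_f(\text{event})^2\le2\,{\Pr}_{f'}(\text{event}).$$

This remains true after averaging over the other random choices.

If $\alpha$ were exactly uniform, $\hat x$ would be independent of $x_0$. The test would then accept with probability at most $4\cdot2^{\ell/25-\ell/8}\le2^{-\ell/12}$. Since $1/q\le\eta$, (4.11) bounds the acceptance probability in the uniform case by

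$$\text{(4.12)}\qquad \sqrt2\cdot2^{-\ell/24}\le2M^{-50/3}.$$

Consider now the linear case. We may condition $\chi$ on $[-d^2,d^2]$. Since $d^2\ge\ell$, this changes the behaviour of the actual algorithm with probability at most $2^{-\ell}$. Fix $\xi$ and put

$$x=x_0+M\nu .$$

Since $\nu m_i$ is an integer, Proposition 4.3 shows that $\psi$ is within $\eta$ of $x(m_i+\tilde\alpha)/M$ modulo 1. Let $f_x$ be the probability density on $[0,1)^n$ proportional to $e^{-\beta W(x\tau)}$. Each factor of the actual density of $\alpha$ is within a factor $1+O(\beta\eta)$ of the corresponding factor of $f_x$. By (4.11), it suffices to study the test when $\alpha$ has density $f_x$.

As $\alpha_i$ runs through $[0,1)$, the number $x\tau_i$ runs through $x/M$ periods. Hence the normalizing constant of $f_x$ is at most $(1+M/x)^nZ(\beta)\le2Z(\beta)$.

The test accepts whenever $|x-\hat x|\le1/M$. Given $X$, the number $x$ is uniform on an interval $I$ of length $5X/2$ which contains $[X-1,2X+1]$. Exchanging the order of integration, we find that the acceptance probability is at least

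$$\text{(4.13)}\qquad \mathbb E_{\rm null}\ \mathbb E_{X,\beta}\ \frac1{5X}\int_{x\in I,\ |x-\hat x|\le1/M}\frac{e^{-\beta W(x\tau)}}{Z(\beta)}\,dx .$$

In this expression the solver runs in the null experiment, where its guarantee applies.

The event of Proposition 4.1 has probability at least $p/2$. Given that event, the chosen scale is the scale of $\hat x$ with probability at least $1/\ell$. Further, $|\beta-\beta^*|\le1/n$ with probability at least $1/(n\bar\beta)\ge1/M$.

Suppose that all three occur. Replacing $\beta$ by $\beta^*$ changes the integrand by a bounded factor, because $W\le cn$. Also $\bar\beta n^3/M\le1$. So (4.4) and Proposition 4.2 show that the integrand is at least $X/(cM^5)$. Therefore (4.13) is at least $p/(c\ell M^7)\ge M^{-8}$. By (4.11), the algorithm accepts with probability at least $M^{-16}/2$.

Finally, each try succeeds with probability at least $1/(c\sqrt{1+\beta})\ge\ell^{-\kappa}$. The limit on tries is thus reached with probability at most $ne^{-\ell^2}$. Comparing with (4.12), the advantage is at least $M^{-16}/4$. □

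## 5. Consequences for random test problems

The bounds of [20] give $t_U=O(1)$ and $1/t_L=O(n2^\ell)$. Enumeration therefore examines $O(n^22^\ell)$ vectors $k$, and takes polynomial time when $\ell=O(\log n)$. We now compare this with the two reductions. Solvers are understood to work for all large $n$.

**Corollary 5.1** Let $\ell=\lceil n^a\rceil$, with $a>0$ fixed.

(i) If there is a polynomial-time $(1,p)$-solver with $1/p$ polynomial in $n$, then SIVP with some polynomial factor is solvable on all lattices in quantum polynomial time.

(ii) Let $a>1$. There is a polynomial-time $(\gamma,p)$-solver with $\gamma$ and $1/p$ polynomial in $n$ if and only if SIVP with some polynomial factor is solvable on all lattices in classical randomized polynomial time.

Proof: For $a>1$, both statements follow from Theorems 3.1 and 3.2. For $a\le1$, take $A=1$. Given $d$, choose $n$ with $d^{3/2}\le\ell\le d^2$, and a prime $q\in[\ell^8,2\ell^8]$. Both $n$ and $q$ are polynomial in $d$, and (4.1) and (4.9) hold for large $d$. Apply Theorem 4.1 and (L6). □

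For a quantitative statement we assume that the exponential running times of the known lattice algorithms are necessary.

**Hypothesis (H)** For each constant $a\ge1$ there is $\varepsilon>0$ such that the following holds for all large $d$. No randomized circuit of size $2^{\varepsilon d}$ solves SIVP with factor $d^a$ in dimension $d$, on bases of bit length polynomial in $d$. Nor does any such circuit have advantage $2^{-\varepsilon d}$ for LWE$(d,q)$ with a prime $q\in[d,d^a]$.

**Corollary 5.2** Assume (H). Let $1/p$ and $\ell$ be at most $n^b$ for a constant $b$, and let $\ell/(\log n\log\log n)\to\infty$. Then every $(1,p)$-solver takes time

$$2^{\Omega(\min\{n,\ \ell/\log\ell\})},$$

which is superpolynomial in $n$.

Proof: Put $A=21(b+1)$. If $\ell\ge An\log_2n$, Theorem 3.1 and (H) give the bound $2^{\Omega(n)}$.

Otherwise take a prime $q\in[\ell^{2A+6},2\ell^{2A+6}]$ and $d=\lfloor\ell/(50\log_2q)\rfloor=\Theta(\ell/\log\ell)$. The growth condition gives $\log u=o(d)$. So (4.1) and (4.9) hold, and Theorem 4.1 gives advantage $2^{-o(d)}$ with $2^{o(d)}$ additional work. By (H), the solver takes time $2^{\Omega(d)}$. □

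By Markov's inequality, the same bound applies to the expected running time of an exact method.

*Table 1. Time to find an optimal policy on random data. Here $\ell$ is polynomially bounded, and the lower bounds assume (H).*

| Size of $\ell=\log_2(1/S)$ | Time | Source |
|---|---|---|
| $O(\log n)$ | polynomial | enumeration |
| from $\omega(\log n\log\log n)$ to $O(n\log n)$ | between $2^{\Omega(\ell/\log\ell)}$ and $2^{O(\ell)}$ | Theorem 4.1, enumeration |
| $\omega(n\log n)$ | at least $2^{\Omega(n)}$ | Theorem 3.1 |

**Observations:** In the middle row, the lower bound is $R^{\Omega(1/\log\log R)}$ in terms of the ratio $R$ of [20]. The theorems need only a 1-good policy, which is an $\varepsilon$-optimal solution in the sense of [20] with $\varepsilon=S$. Hence, under (H), no method reaches a prescribed tolerance in time polynomial in $n$, $\ell$ and $\log(1/\varepsilon)$, even on average.

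## 6. Conclusions

We have reduced worst-case lattice problems to the joint replenishment problem with uniformly random item set-up costs and a small joint set-up cost. For $\ell=\lceil n^a\rceil$ with $a>1$, polynomial approximation of the excess on random data is equivalent to polynomial approximation of SIVP. Under (H), the value of $\ell$ at which polynomial solvability ends is determined within a factor $\log\log n$.

The lower bounds are conditional, and they concern high accuracy. Simple rounding already has relative error $O(S^{2/3})$ in the total cost, so they are consistent with the good performance reported in [20] at fixed tolerances and moderate $R$. Whether the factor $\log\ell$ in Corollary 5.2 can be removed is left open.

## Appendix

Here $L$ is a lattice of full rank in $\mathbb R^N$.

(L1) *Transference* [4]. We have $1\le\lambda_1(L^*)\lambda_N(L)\le N$. Every point of $\mathbb R^N$ is within $N/(2\lambda_1(L^*))$ of $L$.

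(L2) *Gaussian mass* [4], [15]. By Poisson summation,
$$\rho_s(L)=s^N\rho_{1/s}(L^*)/\det L\ge s^N/\det L .$$
If $s\ge\sqrt N/\lambda_1(L^*)$, and in particular if $s\ge\sqrt N\lambda_N(L)$, then $\rho_{1/s}(L^*)\le1+2^{-N}$.

(L3) *Tail bound* [4]. For $v\sim\mathcal D_{L,s}$, $\Pr(|v|>s\sqrt N)\le2^{-N}$.

(L4) *Sampling* [6], [9], [14]. Given a basis of $L$ and $N$ independent vectors of $L$ of length at most $B$, one can sample $\mathcal D_{L,s}$ in polynomial time for any $s\ge\sqrt NB$.

(L5) *Basis reduction* [13]. A basis with all lengths at most $2^N\lambda_N(L)$ can be found in polynomial time.

(L6) *Hardness of LWE* ([18], with [3] for secrets drawn from $\chi$). Let $q\ge d$ be a prime bounded by a polynomial in $d$. Suppose that a polynomial-time test has inverse-polynomial advantage for LWE$(d,q)$. Then SIVP in dimension $d$, with a polynomial factor, has a polynomial-time quantum algorithm.
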